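# Minimax Learning of Geodesic and Intrinsic Treatment Effects under an Estimated Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional geodesic treatment effect joins two conditional Fréchet means through a logarithm map. Its theory assumes a known Riemannian metric, although outcome metrics are often learned. We determine the cost of learning a $\beta$-smooth metric, $\beta>3$, from $N$ observations in dimension $d\ge2$. The minimax error is the known-geometry rate plus $N^{-\beta/(2\beta+d)}$ for the means and the effect size, and plus $N^{-(\beta-1)/(2\beta+d-1)}$ for the effect. Averaging over outcomes does not average out the metric error, because a Fréchet mean responds to that error through a singular integral. Consequently, no finite-variance correction makes these targets Neyman orthogonal to the geometry. We nevertheless construct asymptotically exact confidence sets. We then allow the estimand to vary. When the whole metric tensor is unknown and $d\ge3$, we prove lower bounds for every coordinate-free definition of a center or tangent effect, under a nondegeneracy condition. An effect built from harmonic coordinates attains these bounds, while the Fréchet mean and the geodesic effect miss them by polynomial factors.

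## 1 Introduction

When outcomes lie on a Riemannian manifold, conditional expectations can be replaced by Fréchet means and subtraction by the logarithm map. Anonymous (2027) uses this construction to define

$$\tau=\mathrm{Log}_{\mu_0}\mu_1,\qquad \mu_a=\arg\min_m\mathbb E\{d_g^2(m,Y(a))\mid X=x_0\},\tag{1}$$

and develops the GO-learner, whose moments are orthogonal to propensity and regression errors. That paper treats the metric $g$ as known and poses estimated geometry as an open problem.

The problem matters because many useful metrics are unknown population quantities. Density-based metrics, for example, make geodesics follow the data (Arvanitidis et al., 2016; Groisman et al., 2022). One might expect to treat such a metric as one more nuisance. A Fréchet mean averages over geodesics that fill an open set, and averages of nonparametric objects can often be debiased to root-$N$ accuracy. We therefore ask:

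> *Can a geometry-respecting treatment effect be made orthogonal to the geometry, and if not, how accurately can it be learned?*

For (1), orthogonalization is impossible. All the averaged geodesics meet at the mean, and their occupation density has a pole there. Differentiating this pole gives a singular integral, which makes the mean as hard to estimate as the value of the metric at a point. Part of this cost is specific to geodesics, and part is shared by all intrinsic estimands:

| Target | Geodesic definition | Best intrinsic definition |
|---|---|---|
| Center | $N^{-\beta/(2\beta+d)}$ | $N^{-(\beta+1)/(2\beta+d)}$ |
| Tangent effect | $N^{-(\beta-1)/(2\beta+d-1)}$ | $N^{-\beta/(2\beta+d)}$ |

We make three **contributions**. (i) We derive an expansion in sampling and metric errors, and obtain the geodesic rates around every regular geometry, with no logarithmic gaps. (ii) We rule out an orthogonal correction and give confidence sets that include geometric uncertainty. (iii) We prove the last column as a lower bound over estimators and estimands together, and construct a harmonic effect that attains it.

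## 2 Related work

**Fréchet means and learned metrics.** For known geometry, Bhattacharya & Patrangenaru (2003) develop large-sample theory for means, Petersen & Müller (2019) study regression, and Hundrieser et al. (2024) prove lower bounds caused by near nonuniqueness. The closest work with learned geometry is Groisman et al. (2026), which treats consistency of Fréchet $k$-means under estimated distances. McPherson & Maggioni (2026) compute empirical means on an unknown submanifold using a local sampler. Aamari et al. (2023) and Taupin (2026) estimate distances. Our targets depend on derivatives of the distance, so distance bounds do not determine their rates.

**Causal inference with non-Euclidean outcomes.** Kurisu et al. (2024) study average geodesic effects, Shin et al. (2024) study effect sizes, and Zhou (2026) and Anonymous (2027) study conditional effects. All fix the metric. Our geometric lower bounds hold even when the outcome laws are known, so they also apply to marginal Fréchet means and their contrasts.

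**Orthogonality and geometric regularity.** Orthogonal moments (Chernozhukov et al., 2018) are tied to pathwise differentiability (van der Vaart, 1991). The statistical gain from integrating along a curve appears in Koltchinskii et al. (2007). We use the classical dyadic treatment of singular integrals (Stein, 1970). Section 6 is motivated by DeTurck & Kazdan (1981), who showed that harmonic coordinates have optimal regularity while normal coordinates can lose derivatives. We prove a statistical counterpart.

## 3 Problem setup

We work in one chart, identified with $\mathbb R^d$, $d\ge2$. We observe $n$ i.i.d. copies of $(X,A,Y)\in[0,1]^p\times\{0,1\}\times\mathbb R^d$ and, independently, $N$ i.i.d. geometry observations $(Z,W)$. Fix an interior point $x_0$ and a ball $\mathcal N_0$ around it. Write $\|\cdot\|_j$ for the $C^j$ norm. Hölder classes of orders $s$ and $\beta$ use Taylor degrees $\lceil s\rceil-1$ and $\lceil\beta\rceil-1$.

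**Assumption 1** (Causal model). *We have $Y=Y(A)$ and $Y(a)\perp A\mid X$. On $\mathcal N_0$, the joint density of $(X,A)$ lies in $[1/L,L]$, and the conditional outcome laws $P_a(\cdot\mid x)$ are supported in a compact set $\mathcal K_0$. For every measurable $|f|\le1$, the function $x\mapsto\int f\,dP_a(\cdot\mid x)$ has $s$-Hölder norm at most $L$, where $s>0$. The law $P_a=P_a(\cdot\mid x_0)$ has a density $\pi_a$ on $\mathbb R^d$ with $\|\pi_a\|_2\le L$.*

**Assumption 2** (Learned metric). *The variable $Z$ has a density $f_Z$ supported in a fixed ball $\mathcal B$, and $W=(1,W')\in\mathbb R^q$ satisfies $|W|\le L$. The function $\eta(z)=f_Z(z)\mathbb E(W\mid Z=z)$ has $\beta$-Hölder norm at most $L$ on $\mathbb R^d$, where $\beta>3$. The metric is*

$$g(z)=G(z,\eta(z)),$$

*where $G$ is known, uniformly positive definite, and bounded together with each of its derivatives.*

Write $\eta=(\eta_1,\eta')$. Taking $W=1$ and $G=(\eta+\epsilon)^{-\lambda}I$ gives a regularized Fermat metric. If $W'$ is a noisy unbiased measurement of the metric tensor, take $G=\eta'/\eta_1$. In both examples $G$ is smoothly truncated outside the relevant range.

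Put $\mathcal E(m,y)=d_g^2(m,y)/2$ and $Q_a(m)=\int\mathcal E(m,y)\,dP_a(y)$. Our targets are $\mu_a$, $\tau$, and the effect size $D=d_g(\mu_0,\mu_1)$. Fix a reference law, marked by a star, that satisfies Assumptions 1 and 2 with $L/2$ in place of $L$.

**Assumption 3** (Regular reference geometry). *Under $g_*$, any two points of a compact set $\mathcal K$ are joined by a unique minimizing geodesic and are not conjugate along it. The minimizing geodesics between points of $\mathcal K_0$ lie in $\operatorname{int}\mathcal K$. Each $Q_a^*$ has a unique minimizer $\mu_a^*\in\operatorname{int}\mathcal K_0$, with positive-definite Hessian, and $\mu_0^*\ne\mu_1^*$.*

The next condition says that the metric is actually unknown. Define

$$S(z)=\partial_\eta G(z,\eta(z)),\qquad \Sigma(z)=f_Z^*(z)\,\mathbb E_*(WW^\top\mid Z=z).$$

**Assumption 4** (Unknown geometry). *On a neighborhood $\mathcal V$ of the geodesic from $\mu_0^*$ to $\mu_1^*$, $\Sigma$ is uniformly positive definite, and $S_*(z)e$ is positive definite for some fixed $e\in\mathbb R^q$.*

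Let $\mathcal P$ consist of the laws satisfying Assumptions 1 and 2 with $\|\eta-\eta_*\|_3\le\delta$ and $\|\pi_a-\pi_a^*\|_0\le\delta$. Here $\delta>0$ is any sufficiently small constant. Appendix A shows that the targets are well defined on $\mathcal P$. Set

$$\mathcal R(\theta)=\inf_{\hat\theta}\sup_{\mathcal P}\big(\mathbb E|\hat\theta-\theta|^2\big)^{1/2}.$$

Errors are measured in coordinates. For bounded estimators, the error of $\hat\tau$ is equivalent to the parallel-transported error of Anonymous (2027), up to an additive $O(|\hat\mu_0-\mu_0|)$. Assumptions 1 through 3 are in force throughout. Constants may depend on the reference law and the model, but not on $n$ or $N$.

## 4 Estimation with a learned metric

### 4.1 First variation in the metric

Let $k$ be a symmetric matrix field, and let $\gamma:[0,1]\to\mathbb R^d$ be the geodesic from $m$ to $y$. Define

$$\dot{\mathcal E}[k](m,y)=\tfrac12\int_0^1k_{\gamma(t)}(\dot\gamma,\dot\gamma)\,dt,\qquad T_a[k]=\int\partial_m\dot{\mathcal E}[k](\mu_a,y)\,dP_a(y),$$

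$$\dot L[k](m,y)=-g(m)^{-1}\{\partial_m\dot{\mathcal E}[k](m,y)+k(m)\mathrm{Log}_my\}.\tag{2}$$

For a target $\theta$, let $J_a^\theta$ be its derivative in $\mu_a$ at a fixed metric. The derivatives of the targets in direction $k$ will be

$$\dot\mu_a[k]=-\{\partial^2Q_a(\mu_a)\}^{-1}T_a[k],$$

$$\dot\tau[k]=\dot L[k](\mu_0,\mu_1)+\sum_aJ_a^\tau\dot\mu_a[k],\qquad \dot D[k]=\frac{\dot{\mathcal E}[k](\mu_0,\mu_1)}{D}+\sum_aJ_a^D\dot\mu_a[k].\tag{3}$$

Each is bounded by $C\|k\|_1$. The means have more structure.

**Proposition 1** (Singular-integral representation). *Let $\kappa=\min(\beta-3,1)$. Uniformly over $\mathcal P$ and $b\in(0,1]$,*

$$T_a[k]=T_{a,b}[k]+\sum_r\int\Lambda_r(\xi)\,k(\mu_a+\xi)\,d\xi,$$

*where $r=2b,4b,\ldots$ and $r\le C$. The first term is at most $Cb$ times the $C^1$ norm of $k$ on the ball of radius $2b$ about $\mu_a$. The kernel $\Lambda_r$ is supported in $r/2\le|\xi|\le2r$, is bounded by $Cr^{-d}$, and has $\kappa$-Hölder constant at most $Cr^{-d-\kappa}$.*

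Appendix A gives the proof. Averaging over outcomes removes one derivative from $k$, but leaves a kernel of order $|\xi|^{-d}$.

### 4.2 The estimator

Let $K$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\ldots,\lceil\beta\rceil+1$. Put $K_b=b^{-d}K(\cdot/b)$.

**Algorithm 1** (bandwidths $h,b$).

1. Form $\hat\eta=N^{-1}\sum_jW_jK_b(\cdot-Z_j)$ and $\hat g=G(\cdot,\hat\eta)$.
2. Let $\omega_{i,a}$ be the intercept weights of the least-squares polynomial in $X_i-x_0$ of degree $\lceil s\rceil-1$, using observations with $A_i=a$ and $|X_i-x_0|_\infty\le h$. Use zero weights if the fit is singular. Set $\hat P_a=\sum_i\omega_{i,a}\delta_{Y_i}$.
3. Minimize $\hat P_ad_{\hat g}^2(m,\cdot)$ over $m\in\mathcal K_0$ to obtain $\hat\mu_a$.
4. Return the initial velocity $\hat\tau$ and length $\hat D$ of a minimizing $\hat g$-geodesic from $\hat\mu_0$ to $\hat\mu_1$.

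All outputs are uniformly bounded.

## 5 Error expansion and inference

### 5.1 Joint linearization

Put $H_a=g(\mu_a)^{-1}\partial^2Q_a(\mu_a)$ and

$$e_n=h^s+(nh^p)^{-1/2},\qquad \Delta_j=b^{-j}\Big\{b^\beta+\sqrt{\log N/(Nb^d)}\Big\}.$$

**Theorem 2** (Joint expansion). *Suppose $e_n$ and $\Delta_2$ are sufficiently small. Uniformly over $\mathcal P$, for $\theta\in\{\mu_0,\mu_1,D,\tau\}$,*

$$\hat\theta-\theta=\sum_aJ_a^\theta H_a^{-1}\hat P_a\mathrm{Log}_{\mu_a}+\dot\theta[S(\hat\eta-\eta)]+R.\tag{4}$$

*There is an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le N^{-4}+Ce^{-cnh^p}$ such that*

$$(\mathbb E|R|^2\mathbf 1_{\mathcal A})^{1/2}\le C(e_n+\Delta_1)(e_n+\Delta_2).$$

The proof is in Appendix C. The first term of (4) is present with known geometry, and the second is the cost of learning it.

### 5.2 Minimax rates

**Theorem 3** (Geodesic targets). *Under Assumption 4, for all sufficiently large $n$ and $N$,*

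$$\mathcal R(\mu_a)\asymp\mathcal R(D)\asymp n^{-s/(2s+p)}+N^{-\beta/(2\beta+d)},\tag{5}$$

$$\mathcal R(\tau)\asymp n^{-s/(2s+p)}+N^{-(\beta-1)/(2\beta+d-1)}.\tag{6}$$

*Algorithm 1 attains these rates with $h=n^{-1/(2s+p)}$, using $b=N^{-1/(2\beta+d)}$ for (5) and $b=N^{-1/(2\beta+d-1)}$ for (6). The terms in $N$ remain lower bounds if the law of $(X,A,Y)$ is known.*

Appendices C and D give the proof. The reference geometry may be flat or curved. When $N\asymp n$, learning the metric preserves the known-geometry rate for the means exactly when $\beta/d\ge s/p$. For the effect, the threshold is $(\beta-1)/(d+1)\ge s/p$.

The upper bounds cover a density-based metric fitted on held-out outcomes. Appendix D also transfers the geometric lower bounds to that one-sample setting.

**Corollary 4** (No influence function for the geometry). *Under Assumption 4, at the reference law and for each $\theta\in\{\mu_0,\mu_1,D,\tau\}$, there is no square-integrable $\psi(Z,W)$ such that the derivative of $\theta$ along every geometry submodel equals $\mathbb E(\psi\cdot\mathrm{score})$.*

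To interpret this, consider a moment for $\theta$ that adds a finite-variance function of $(Z,W)$ to a functional of the causal law. Suppose it is Neyman orthogonal, has a nonsingular Jacobian in $\theta$, and can be differentiated along submodels by the chain rule. Differentiation produces exactly the representation excluded by Corollary 4.

### 5.3 Confidence sets

Choose $h=n^{-\lambda_1}$ and $b=N^{-\lambda_2}$ with

$$\frac1{2s+p}<\lambda_1<\frac1p,\qquad \frac1{2\beta+d-1}<\lambda_2<\frac1{d+5}.\tag{7}$$

The second interval is nonempty because $\beta>3$. We use the standard method of batch means. Divide both samples into $\nu=\lceil\log\min(n,N)\rceil$ equal batches, discarding remainders. Apply Algorithm 1 to each pair of batches, obtaining $\hat\tau_1,\ldots,\hat\tau_\nu$ with average $\bar\tau$. Set

$$\hat\Omega=\frac1{\nu(\nu-1)}\sum_l(\hat\tau_l-\bar\tau)(\hat\tau_l-\bar\tau)^\top,$$

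and let $\hat q$ be the $1-\alpha$ quantile of the norm of a $\mathsf N(0,\hat\Omega)$ vector.

**Theorem 5** (Pointwise inference). *At any reference law satisfying Assumption 4, as $\min(n,N)\to\infty$,*

$$\mathbb P(|\bar\tau-\tau|\le\hat q)\to1-\alpha,\qquad \hat q=O_p\{(nh^p)^{-1/2}+(Nb^{d+1})^{-1/2}\}.$$

*If $Nb^{d+1}=o(nh^p)$, every ball about $\bar\tau$ with the known-geometry radius $O_p\{(nh^p)^{-1/2}\}$ has coverage tending to zero.*

Appendix E gives the proof. The exponents of $\hat q$ can be taken arbitrarily close to those in (6).

## 6 Optimal intrinsic effects

### 6.1 A lower bound over estimands

Theorem 3 leaves open whether another definition of the effect would be easier to learn. Consider a rule that assigns to $(g,P_0,P_1)$ a point $c$, and possibly a tangent vector $\mathsf v$ at $c$. Call the rule *intrinsic* if pushing the triple forward by any compactly supported smooth diffeomorphism $\Phi$ changes its value to $(\Phi(c),\partial\Phi(c)\mathsf v)$. Examples include $(\mu_0,\tau)$, Riemannian medians, and diffusion means (Eltzner et al., 2023). We impose no continuity on the rule.

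**Theorem 6** (Every intrinsic estimand). *Let $d\ge3$, and let $(c,\mathsf v)$ be intrinsic, with reference value $(c_*,\mathsf v_*)$. Suppose that, near $c_*$:*

1. *$\eta_*$ is smooth, $\Sigma$ is uniformly positive definite, and $\partial_{\eta'}G(\cdot,\eta_*)$ maps onto the symmetric matrices;*
2. *$\pi_0^*$ and $\pi_1^*$ are smooth and positive, and $\nabla(\pi_1^*/\pi_0^*)\ne0$.*

*Then, for every $n$ and all large $N$,*

$$\mathcal R(c)\gtrsim N^{-(\beta+1)/(2\beta+d)},\qquad \mathcal R(\mathsf v)\gtrsim N^{-\beta/(2\beta+d)}\quad\text{if }\mathsf v_*\ne0.$$

Appendix F gives the proof. The first condition says that the whole tensor is unknown. The second excludes points that can be located without a metric, such as a maximizer of the density ratio. Both rates are slower than $N^{-1/2}$.

### 6.2 The harmonic treatment effect

Let $d\ge3$, and suppose $G(z,0)$ is constant outside $\mathcal B$. There is then a unique map $u_g:\mathbb R^d\to\mathbb R^d$ whose components are $g$-harmonic and which satisfies $u_g(y)-y\to0$ at infinity. When it is a diffeomorphism, define

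$$c_a=u_g^{-1}(P_au_g),\qquad \vartheta=P_1u_g-P_0u_g,\qquad \tau^H=\{\partial u_g(c_0)\}^{-1}\vartheta.\tag{8}$$

Since $u_{\Phi_*g}=u_g\circ\Phi^{-1}$, both $c_1$ and $(c_0,\tau^H)$ are intrinsic. For a constant metric, $\tau^H$ is the ordinary conditional average treatment effect (CATE).

**Theorem 7** (Attainment). *Suppose $u_{g_*}$ is a diffeomorphism, as holds whenever $g_*$ is sufficiently close to a constant in $C^1$. Then*

$$\mathcal R(c_a)\lesssim n^{-s/(2s+p)}+N^{-(\beta+1)/(2\beta+d)},\qquad \mathcal R(\tau^H)\lesssim n^{-s/(2s+p)}+N^{-\beta/(2\beta+d)}.$$

*Each rate is exact when the conditions of Theorem 6 hold for that target. Moreover, at fixed $P_0,P_1$ and within $\mathcal P$, there is a bounded kernel $\Theta$, depending on $\eta$, such that*

$$\Big|\vartheta(\eta+\varphi)-\vartheta(\eta)-\int\Theta\varphi\Big|\le C\|\varphi\|_{L^2}^2.\tag{9}$$

Appendix G gives the proof. By (9), the contrast $\vartheta$, which has no base point, does admit an orthogonal correction, namely $\Theta(Z)W-\int\Theta\eta$.

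Theorems 3, 6 and 7 can hold in the same model. Take tensor measurements with nondegenerate noise, $g_*=I$, a smooth $\pi_0^*$ that is positive exactly on an open ball inside the measured region, and $\pi_1^*\propto e^{y_1}\pi_0^*$. At this reference, both effects equal the CATE. In every small neighborhood of it, the harmonic effect has a polynomially smaller geometry term.

## 7 Conclusion

An estimated metric cannot be orthogonalized away from the conditional geodesic treatment effect. We found its exact minimax cost and gave inference that accounts for it. Coordinate invariance alone forces part of this cost. The rest comes from the use of geodesics and is removed by harmonic coordinates.

**Limitations and future work.** We assume known smoothness orders, $\beta>3$, and a nonzero reference effect. We use a single covariate smoothness order and do not exploit extra smoothness of the contrast. The chart is known, so unknown submanifolds are not covered. Theorem 6 does not apply within a fixed conformal class, and Theorem 7 requires global harmonic coordinates.

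## A Geometry and the singular integral

### A.1 Perturbation of the logarithm

**Lemma 8** (Stability). *Let $g$ come from $\mathcal P$, and let $k\in C^3$ with $\|k\|_2$ sufficiently small. On a fixed neighborhood of $\mathcal K\times\mathcal K$, the logarithms of $g$ and $g+k$ are well defined, and $\mathrm{Log}^g$ is bounded in $C^{2,\kappa}$. The difference $\varrho=\mathrm{Log}^{g+k}-\mathrm{Log}^g$ satisfies*

$$|\varrho|\le C\|k\|_1,\qquad|\partial\varrho|\le C\|k\|_2,\qquad|\varrho-\dot L[k]|\le C\|k\|_1\|k\|_2.$$

*Also, $\mathcal E_{g+k}-\mathcal E_g=\dot{\mathcal E}[k]+O(\|k\|_1^2)$, and this difference has first derivatives $O(\|k\|_1)$.*

*Proof.* Write the geodesic equation in phase space as $\dot x=F_g(x)$. The metrics are uniformly equivalent, so the relevant trajectories stay in a fixed compact set. There $F_g$, and hence its flow, is bounded in $C^{2,\kappa}$.

The Christoffel formula shows that $U=F_{g+k}-F_g$ satisfies $\|U\|_0\le C\|k\|_1$ and $\|U\|_1\le C\|k\|_2$. It is linear in $k$ up to $O(\|k\|_0\|k\|_1)$. Gronwall's inequality, applied to the equation and its variational equation, shows that the exponential maps differ by $O(\|k\|_1)$ and their derivatives by $O(\|k\|_2)$. The difference $w$ of two trajectories with the same initial value obeys

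$$\dot w=\partial F_g(x)w+U(x)+O(|w|^2+\|U\|_1|w|).$$

Thus $\mathrm{Exp}^{g+k}-\mathrm{Exp}^g$ is linear in $k$ up to $O(\|k\|_1\|k\|_2)$.

Suppose $g_j\to g_*$ in $C^2$ and $(m_j,y_j)\to(m,y)\in\mathcal K^2$. Every limit of minimizing $g_j$-geodesics is minimizing for $g_*$, so their initial velocities tend to $\mathrm{Log}^{g_*}_my$. Near this vector, nonconjugacy and $C^1$ convergence make $\mathrm{Exp}^{g_j}_{m_j}$ injective with uniformly invertible derivative. By compactness, uniqueness and nonconjugacy hold uniformly near $g_*$ and $\mathcal K^2$. The inverse function theorem gives the $C^{2,\kappa}$ bound.

Expanding $\mathrm{Exp}^{g+k}_m(v+\varrho)=\mathrm{Exp}^g_mv$ gives the first bound on $\varrho$, and linearity in $k$ up to $O(\|k\|_1\|k\|_2)$. The formula for the derivative of an inverse gives the second bound.

To identify the linear term, use the path $g+tk$. Geodesics are critical points of energy, so $\partial_t\mathcal E_{g+tk}$ is $\dot{\mathcal E}[k]$ evaluated on the $(g+tk)$-geodesic. That geodesic is within $C\|k\|_1$ of the original in $C^1$, and integration in $t$ proves the expansion of $\mathcal E$. Finally, $\partial_m\mathcal E_g=-g(m)\mathrm{Log}^g_my$. This identity and symmetry bound the derivatives of $\mathcal E_{g+k}-\mathcal E_g$. Differentiating it along $g+tk$ yields (2). □

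The risks $Q_a$ are uniformly coercive. As $\delta\to0$, they converge to $Q_a^*$ locally uniformly, and in $C^2$ on $\mathcal K$. For small $\delta$, therefore, $\mu_a$ is a unique and uniformly well-separated minimizer in $\operatorname{int}\mathcal K_0$, and $H_a^{-1}$ and $1/D$ are bounded. Geodesics between points of $\mathcal K_0$ stay a fixed distance inside $\mathcal K$.

### A.2 Proof of Proposition 1

**Step 1: the occupation kernel.** For $m$ near $\mu_a$, the density of $\mathrm{Log}_mY$ under $P_a$ is

$$\tilde\pi_m(v)=\pi_a(\mathrm{Exp}_mv)\,|\det\partial_v\mathrm{Exp}_mv|$$

on $\mathrm{Log}_m\mathcal K$, and zero elsewhere. It has bounded support and is bounded in $C^{1,\kappa}$ jointly in $(m,v)$.

Put $w=\mathrm{Log}_m(m+\xi)$ and $\bar w=-\mathrm{Log}_{m+\xi}m$. If $\mathrm{Exp}_m(tv)=m+\xi$ on a minimizing geodesic, then $w=tv$ and $\dot\gamma(t)=\bar w/t$. Change variables from $v$ to $w$ to $\xi$, and put $\sigma=1/t$. This gives

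$$\int\dot{\mathcal E}[k](m,y)\,dP_a(y)=\int\langle k(m+\xi),M(m,\xi)\rangle\,d\xi,$$

$$M=\tfrac12|\det\partial_\xi w|\,\bar w\bar w^\top\int_1^\infty\sigma^d\tilde\pi_m(\sigma w)\,d\sigma.$$

The kernel vanishes when $m+\xi$ is near $\partial\mathcal K$, and we extend it by zero.

**Step 2: scaling.** Let $w_r=w(m,r\xi)/r$, and define $\bar w_r$ likewise. Then

$$r^{d-1}M(m,r\xi)=\tfrac12|\det(\partial_\xi w)(m,r\xi)|\,\bar w_r\bar w_r^\top\int_r^\infty\sigma^d\tilde\pi_m(\sigma w_r)\,d\sigma.\tag{10}$$

For small $r$, $w_r=\int_0^1(\partial_\xi w)(m,tr\xi)\xi\,dt$. Hence $w_r$, and similarly $\bar w_r$, is bounded in $C^{1,\kappa}$ jointly in $m$ and $1/4\le|\xi|\le4$. Moreover $|w_r|\ge c$, so the integral in (10) has bounded range. It follows that (10) is bounded in $C^{1,\kappa}$ uniformly in $r$. For $r$ bounded below, this follows directly from the formula for $M$.

In particular, $|M|+|\partial_mM|\le C|\xi|^{1-d}$. We may differentiate under the integral to obtain

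$$T_a[k]=\int\{\langle\partial k(\mu_a+\xi),M\rangle+\langle k(\mu_a+\xi),\partial_mM\rangle\}\,d\xi.\tag{11}$$

**Step 3: dyadic decomposition.** Let $\chi$ be a smooth cutoff that equals one for $|\xi|\le1$ and zero for $|\xi|\ge2$, and put $\chi_r=\chi(\cdot/r)$. Insert $1=\chi_b+\sum_r(\chi_r-\chi_{r/2})$ into (11). The first piece defines $T_{a,b}$. Its bound follows from $\int_{|\xi|\le2b}|\xi|^{1-d}d\xi\le Cb$. Integration by parts in the other pieces gives

$$\Lambda_r=(\partial_m-\partial_\xi)\{(\chi_r-\chi_{r/2})M\}.$$

Step 2 supplies the stated bounds. □

## B Local weights and kernel moments

In each arm, the local Gram matrix of monomials in $(X_i-x_0)/h$, divided by $nh^p$, has an expectation with eigenvalues bounded above and below. By Bernstein's inequality, the same holds for the empirical matrix outside an event of probability $Ce^{-cnh^p}$. The weights then reproduce polynomials of degree below $s$, and

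$$\sum_i|\omega_{i,a}|\le C,\qquad\sum_i\omega_{i,a}^2\asymp(nh^p)^{-1}.$$

Condition on such a design and on the geometry sample. For bounded $f$, the variable $(\hat P_a-P_a)f$ has mean $O(h^s\|f\|_0)$. By Hoeffding's inequality, it is sub-Gaussian about its mean with scale $C\|f\|_0(nh^p)^{-1/2}$. Consequently,

$$\{\mathbb E|(\hat P_a-P_a)f|^4\}^{1/4}\le Ce_n\|f\|_0.\tag{12}$$

Let $B=K_b*\eta-\eta$. Taylor's formula gives $B=\sum_{i,j}\partial_i\partial_jV_{ij}$, where

$$V_{ij}(z)=b^2\int_0^1(1-t)\int x_ix_jK(x)\,\eta(z-tbx)\,dx\,dt.$$

The function $x_ix_jK(x)$ annihilates polynomials of degree below $\beta$. Together with the usual kernel bias bound, this gives

$$\|V\|_l\le Cb^{\beta+2-l}\ \ (l\le1),\qquad\|B\|_l\le Cb^{\beta-l}\ \ (l\le2).\tag{13}$$

Bernstein's inequality on a polynomially fine grid shows that, when $Nb^d\ge\log N$, with probability at least $1-N^{-4}$,

$$\|\hat\eta-\eta\|_j\le C\Delta_j,\qquad j=0,1,2.\tag{14}$$

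**Lemma 9** (Bias and variance). *Put $\zeta_\theta=\dot\theta[SWK_b(\cdot-Z)]$. Then $|\zeta_\theta|\le Cb^{-d}$, and*

$$|\dot\theta[SB]|\le Cb^\beta,\qquad\mathbb E|\zeta_\theta|^2\le Cb^{-d}\qquad(\theta=\mu_a,D),$$

$$|\dot\tau[SB]|\le Cb^{\beta-1},\qquad\mathbb E|\zeta_\tau|^2\le Cb^{-d-1}.$$

*Proof.* Apply Proposition 1 to $SB$. The central term is $O(b^\beta)$. Write the term at scale $r$ as $\int FB$, and let $F_\varepsilon$ be a mollification of $F$ at scale $\varepsilon=\sqrt{br}$. Then

$$\|F-F_\varepsilon\|_{L^1}\le C(\varepsilon/r)^\kappa,\qquad\|\nabla F_\varepsilon\|_{L^1}\le C/\varepsilon.$$

One integration by parts and (13) give

$$\Big|\int FB\Big|\le C\{b^\beta(\varepsilon/r)^\kappa+b^{\beta+1}/\varepsilon\}\le Cb^\beta(b/r)^{\kappa/2}.$$

The dyadic sum is $O(b^\beta)$. The other bias terms satisfy $|\dot{\mathcal E}[SB]|\le C\|B\|_0$ and $|\dot L[SB]|\le C\|B\|_1$.

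Now take $k=SWK_b(\cdot-Z)$. It is supported within $b$ of $Z$, with $\|k\|_{L^1}\le C$ and $\|k\|_j\le Cb^{-d-j}$ for $j\le1$. Proposition 1 gives $|T_a[k]|\le C(b+|Z-\mu_a|)^{-d}$, whose second moment is $O(b^{-d})$.

The minimizing geodesic from $\mu_0$ to $\mu_1$ spends time $O(b)$ in the support of $k$. Thus $|\dot{\mathcal E}[k]|\le Cb^{1-d}$ and $|\dot L[k]|\le Cb^{-d}$. Both vanish unless $Z$ lies in a tube of volume $O(b^{d-1})$. Substitution into (3) proves the lemma. □

## C Proof of the joint expansion

*Proof of Theorem 2.* **Step 1: localization.** On (14), $k=\hat g-g$ satisfies

$$\|k\|_j\le C\Delta_j,\qquad\|k-S(\hat\eta-\eta)\|_1\le C\Delta_0\Delta_1.\tag{15}$$

Let $U_a=|(\hat P_a-P_a)\partial_m\mathrm{Log}_{\mu_a}|$. Define $\mathcal A$ to require (14), the weight bounds, and that $U_a$ and $\sup_{m\in\mathcal K_0}|(\hat P_a-P_a)\mathcal E(m,\cdot)|$ are below a small fixed constant. The sub-Gaussian bound and a finite net in $m$ give the stated probability.

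On $\mathcal A$, the empirical risk is uniformly close to $Q_a$. Hence $u_a=\hat\mu_a-\mu_a$ is below a prescribed small constant, $\hat\mu_a$ is interior, and $\hat P_a\mathrm{Log}^{\hat g}_{\hat\mu_a}=0$.

**Step 2: the means.** Lemma 8 gives

$$0=\hat P_a\mathrm{Log}^{\hat g}_{\mu_a}-H_au_a+O\{(\Delta_2+U_a+|u_a|)|u_a|\}.\tag{16}$$

Absorbing the last term and using (12) shows that $u_a\mathbf 1_{\mathcal A}$ has $L^4$ norm $O(e_n+\Delta_1)$. By Cauchy–Schwarz, the last term of (16) has the required $L^2$ bound. Next,

$$\hat P_a\mathrm{Log}^{\hat g}_{\mu_a}=\hat P_a\mathrm{Log}_{\mu_a}+P_a\dot L[k](\mu_a,\cdot)+(\hat P_a-P_a)\varrho(\mu_a,\cdot)+O(\Delta_1\Delta_2).$$

The third term is $O(e_n\Delta_1)$ in $L^2$, by independence of the two samples and (12). Since $P_a\mathrm{Log}_{\mu_a}=0$, the second term equals $H_a\dot\mu_a[k]$. With (15), this proves (4) for $\mu_a$.

**Step 3: the contrasts.** Lemma 8 also gives

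$$\hat\tau-\tau=\sum_aJ_a^\tau u_a+\dot L[k](\mu_0,\mu_1)+O\Big\{\Delta_1\Delta_2+\sum_a(\Delta_2|u_a|+|u_a|^2)\Big\}.$$

Insert Step 2 and (15). For $D=\sqrt{2\mathcal E}$, use the last assertion of Lemma 8 and the lower bound on $D$ in the same way. □

The same argument with $\hat P_a=P_a$ gives, for small $\|\varphi\|_2$,

$$\theta(\eta+\varphi)-\theta(\eta)=\dot\theta[S\varphi]+O(\|\varphi\|_1\|\varphi\|_2).\tag{17}$$

*Upper bounds in Theorem 3.* The first term of (4) is $O(e_n)$ in $L^2$ on $\mathcal A$. By Lemma 9, the second is $O\{b^\beta+(Nb^d)^{-1/2}\}$ for $\mu_a$ and $D$. For $\tau$ it is $O\{b^{\beta-1}+(Nb^{d+1})^{-1/2}\}$. The stated bandwidths balance these pairs.

For the first bandwidth, $\Delta_1\Delta_2=O(b^{2\beta-3}\log N)=o(b^\beta)$. For the second, $\Delta_1\Delta_2=O(b^{2\beta-4}\log N)=o(b^{\beta-1})$. Both comparisons use $\beta>3$. In each case $\Delta_2\to0$, so the other remainder terms are $O(e_n)$. The loss is bounded on $\mathcal A^c$, whose contribution is negligible. □

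## D Lower bounds for the geodesic targets

All coefficients in this appendix are evaluated at the reference law.

**Lemma 10** (Two geometry laws). *Let $\ell=\ell_N\to0$. Suppose $\varphi$ is supported where $\Sigma\succeq cI$, and that*

$$\int\varphi_1=0,\qquad N\|\varphi\|_{L^2}^2\le C,\qquad\|\varphi\|_j\le c_0\ell^{\beta-j}\quad(j\le\lceil\beta\rceil),$$

*with $c_0$ sufficiently small. Then every target satisfies $\mathcal R(\theta)\gtrsim|\theta(\eta_*+\varphi)-\theta(\eta_*)|$ for large $N$, even if the causal law is known.*

*Proof.* Multiply the law of $(Z,W)$ by $1+\mathsf s_\varphi$, where

$$\mathsf s_\varphi=W^\top\Sigma(Z)^{-1}\varphi(Z).$$

The factor is positive for large $N$ and changes $\eta_*$ to $\eta_*+\varphi$. Since the first coordinate of $W$ is one, $\int\varphi_1=0$ preserves total mass. Interpolation bounds the $\beta$-Hölder norm of $\varphi$ by $Cc_0$, and $\|\varphi\|_3\to0$. The new law therefore belongs to $\mathcal P$.

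The Kullback–Leibler divergence of the two experiments is at most $N\mathbb E\mathsf s_\varphi^2\le CN\|\varphi\|_{L^2}^2\le C$. A divergence at most $C$ forces maximal testing error at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). This proves the claim. □

Below, each bump $\psi$ is multiplied by a small constant so that Lemma 10 applies.

**Step 1: a bump at the mean.** Take $\ell=N^{-1/(2\beta+d)}$ and

$$\varphi(z)=\ell^\beta\psi((z-\mu_a)/\ell)\,e,\qquad\psi\in C_c^\infty,\quad\int\psi=0.$$

Fix $v\ne0$. In (10), $w_r$ and $\bar w_r$ tend to $\xi$ as $r\to0$, and the determinant tends to one. Dominated convergence in (11) gives

$$\ell^{-\beta}v^\top T_a[S\varphi]\to\int F\,\partial_v\psi,\qquad F(\xi)=\tfrac12\xi^\top\{S(\mu_a)e\}\xi\int_0^\infty\sigma^d\tilde\pi_{\mu_a}(\sigma\xi)\,d\sigma.$$

The function $F$ is continuous off the origin, homogeneous of degree $1-d$, and positive on an open cone.

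Suppose the limit vanished for every mean-zero $\psi$. The distribution $\partial_vF$ would then be constant, and by homogeneity it would be zero. So $F$ would be constant on every line parallel to $v$ that misses the origin. Since $d\ge2$, $F$ tends to zero at infinity, which forces $F=0$. This is a contradiction, so some $\psi$ gives a nonzero limit.

The remainder in (17) is $O(\ell^{2\beta-3})=o(\ell^\beta)$. Thus $\mu_a$ moves by at least $c\ell^\beta$.

For $D$, take $a=0$ and $v=(\partial^2Q_0)^{-1}(J_0^D)^\top\ne0$. The direct term $\dot{\mathcal E}[S\varphi]$ is $O(\ell^{\beta+1})$. The bump stays away from $\mu_1$, so Proposition 1 with a fixed small $b$ gives $|\dot\mu_1|\le C\|\varphi\|_{L^1}=O(\ell^{\beta+d})$. Hence $D$ also moves by at least $c\ell^\beta$. Lemma 10 gives the geometry term in (5).

**Step 2: a tube around the geodesic.** Let $\gamma$ join $\mu_0$ to $\mu_1$. Choose $v\ne0$ that is $g$-orthogonal to $\tau$, and let $\mathsf J$ be the Jacobi field with $\mathsf J(0)=v$ and $\mathsf J(1)=0$. It is orthogonal to $\dot\gamma$, and $\mathsf J(1/2)\ne0$ by nonconjugacy.

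After a rotation, $\gamma$ is a graph $z_\perp=\bar\gamma(z_1)$ near its midpoint. The geodesic equation gives $\bar\gamma\in C^{\lceil\beta\rceil}$. The transverse component $j(t)=\mathsf J_\perp-\bar\gamma'\mathsf J_1$ is nonzero at $t=1/2$. Take $\ell=N^{-1/(2\beta+d-1)}$ and

$$\varphi(z)=\ell^\beta\chi_0(z_1)\,\psi\big((z_\perp-\bar\gamma(z_1))/\ell\big)\,e.\tag{18}$$

Here $\psi\in C_c^\infty(\mathbb R^{d-1})$ is odd, with $\nabla\psi(0)^\top j(1/2)>0$. The fixed bump $\chi_0\ge0$ is centered at the midpoint and is narrow enough that $\nabla\psi(0)^\top j(t)>0$ on its support.

Then $\int\varphi=0$ and $\|\varphi\|_{L^2}^2\le C\ell^{2\beta+d-1}$. Since $\varphi$ vanishes on $\gamma$,

$$v^\top\partial_m\dot{\mathcal E}[S\varphi]=\frac{\ell^{\beta-1}}2\int\chi_0(\gamma_1)\,\{\nabla\psi(0)^\top j(t)\}\,\dot\gamma^\top(Se)\dot\gamma\,dt\ge c\ell^{\beta-1},$$

where the integral is over the graph segment. The support avoids both means, so $|\dot\mu_a|\le C\|\varphi\|_{L^1}=O(\ell^\beta)$. Therefore $|\dot\tau[S\varphi]|\ge c\ell^{\beta-1}$. The remainder in (17) is $O(\ell^{2\beta-3})$, and Lemma 10 gives the geometry term in (6).

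**Step 3: the regression term.** Keep the geometry fixed. Put $f(y)=v^\top\mathrm{Log}_{\mu_a}y$, $\bar f(x)=\int f\,dP_a^*(\cdot\mid x)$, and $h=n^{-1/(2s+p)}$. Multiply $P_a^*(dy\mid x)$ by

$$1+c_0h^s\chi((x-x_0)/h)\{f(y)-\bar f(x)\},$$

where $\chi$ is a smooth cutoff on $\mathbb R^p$ with $\chi(0)=1$. The product rule for Hölder norms keeps this law in $\mathcal P$ for small $c_0$. The divergence is $O(nh^{2s+p})=O(1)$.

The mean moves by $c_0h^sH_a^{-1}\operatorname{Cov}_{P_a}(\mathrm{Log}_{\mu_a}Y)v+O(h^{2s})$. The covariance is nonsingular because $P_a$ has a density, so every direction is available. Since $J_1^\tau$ is invertible and $J_1^D\ne0$, each target can be moved by $ch^s$. The same testing bound completes the proof of Theorem 3. □

*Proof of Corollary 4.* The submodel with likelihood ratio $1+t\mathsf s_\varphi$ has score $\mathsf s_\varphi$. An influence function would imply $|\dot\theta[S\varphi]|\le C\|\varphi\|_{L^2}$. In Steps 1 and 2, the ratio $|\dot\theta[S\varphi]|/\|\varphi\|_{L^2}$ is at least $c\ell^{-d/2}$ and $c\ell^{-(d+1)/2}$, respectively. □

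**One-sample version.** Suppose $\eta$ is the marginal density of $Y$. Suppose also that $(X,Y)$ has a density $f_{XY}$ bounded below on $\mathcal S\times\mathcal V$, where $\mathcal S$ has positive volume and misses $\mathcal N_0$. The likelihood ratio

$$1+\frac{\mathbf 1_{\mathcal S}(x)\varphi(y)}{|\mathcal S|\,f_{XY}(x,y)}$$

adds $\varphi$ to $\eta$, leaves the law near $x_0$ unchanged, and has divergence $O(\|\varphi\|_{L^2}^2)$. Steps 1 and 2 therefore give the same geometric lower bounds with $N=n$.

## E Pointwise inference

*Proof of Theorem 5.* Put $\sigma^2=(nh^p)^{-1}+(Nb^{d+1})^{-1}$.

**Step 1: independent linear terms.** Apply Theorem 2 in each batch. Center the first term of (4) conditionally on the design, and replace it by zero if the weight bounds fail. Center the second term by its mean. Let $\xi_l$ be the sum of the two centered terms. The $\xi_l$ are i.i.d. with mean zero.

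The biases removed are $O(h^s+b^{\beta-1})$. With batch sample sizes,

$$e_n\le C\sqrt\nu\,\sigma,\qquad\Delta_1\Delta_2\le C\sigma\nu(\log N)(Nb^{d+5})^{-1/2}.$$

By (7), $e_n$ and $\Delta_2$ decay polynomially, and the biases and $L^2$ remainders are $O\{\sigma\min(n,N)^{-c}\}$. A union bound over batches gives

$$\max_l|\hat\tau_l-\tau-\xi_l|=o_p(\sigma).$$

**Step 2: moments.** The sub-Gaussian bound, Lemma 9 and Rosenthal's inequality give $\mathbb E|\xi_l|^4\le C\nu^2\sigma^4$. Here we use $\mathbb E|\zeta_\tau|^4\le Cb^{-3d-1}$ and $Nb^{d-1}/\nu\to\infty$.

The two parts of $\xi_l$ are independent. The causal part has total variance at least $c\nu/(nh^p)$, because $J_1^\tau H_1^{-1}$ and the conditional covariance near $x_0$ are nonsingular.

For the geometry part, use (18) with $\ell=C_1b$. By linearity,

$$\operatorname{Cov}(\zeta_\tau,\mathsf s_\varphi)=\dot\tau[S(K_b*\varphi)],\qquad\|K_b*\varphi-\varphi\|_1\le Cb\|\varphi\|_2\le C\ell^{\beta-1}/C_1.$$

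For large fixed $C_1$, this covariance has norm at least $c\ell^{\beta-1}$. Since $\mathbb E\mathsf s_\varphi^2\le C\ell^{2\beta+d-1}$, Cauchy–Schwarz gives $\operatorname{tr}\operatorname{Cov}(\zeta_\tau)\ge cb^{-d-1}$. Thus $\mathbb E|\xi_l|^2\asymp\nu\sigma^2$.

**Step 3: coverage.** Every subsequence has a further subsequence on which $\operatorname{Cov}(\xi_l)/(\nu\sigma^2)\to\Omega\ne0$. The fourth-moment bound, with Lyapunov's theorem and Chebyshev's inequality, gives

$$(\bar\tau-\tau)/\sigma\Rightarrow\mathsf N(0,\Omega),\qquad\hat\Omega/\sigma^2\to_p\Omega.$$

The norm of this Gaussian vector has a continuous distribution function that is strictly increasing on $(0,\infty)$. Its quantile is therefore estimated consistently, which proves coverage and the order of $\hat q$. The norm has no atom at zero, which proves the last assertion. □

## F Lower bounds for intrinsic estimands

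*Proof of Theorem 6.* **Step 1: a flow preserving both outcome laws.** Choose smooth coordinates $w$ centered at $c_*$ in which $w_3$ equals $\pi_1^*/\pi_0^*$ minus a constant. Let $\varpi$ be the density of $P_0^*$ in these coordinates. For $\psi\in C_c^\infty$ and $\ell=N^{-1/(2\beta+d)}$, put

$$U(w)=c_0\ell^{\beta+1}\varpi(w)^{-1}(\partial_2\psi,-\partial_1\psi,0,\ldots,0)(w/\ell).$$

Then $\operatorname{div}(\varpi U)=0$, and $w_3$ is constant along $U$. The time-one flow $\Phi$ therefore preserves both $P_0^*$ and $P_1^*$.

In the variable $w/\ell$, the field is $c_0\ell^\beta$ times a field that is bounded in every $C^j$. Consequently,

$$\|\Phi^{\pm1}-\mathrm{id}\|_j\le C_jc_0\ell^{\beta+1-j},\qquad\|\Phi-\mathrm{id}-U\|_j\le C_j\ell^{2\beta+1-j}.\tag{19}$$

**Step 2: realizing the new metric.** By (19), $k=\Phi_*g_*-g_*$ is supported in a ball of radius $C\ell$, with $\|k\|_j\le C_jc_0\ell^{\beta-j}$. Surjectivity and the implicit function theorem give a smooth map $\Xi$, with $\Xi(z,0)=0$, such that

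$$G\big(z,\eta_*(z)+(0,\Xi(z,k))\big)=g_*(z)+k$$

for $z$ near $c_*$ and small symmetric matrices $k$. The function $\varphi(z)=(0,\Xi(z,k(z)))$ satisfies the conditions of Lemma 10. The resulting triple is exactly $\Phi_*(g_*,P_0^*,P_1^*)$, so its target is $(\Phi(c_*),\partial\Phi(c_*)\mathsf v_*)$.

**Step 3: separation.** Taking $\psi(w)=w_2$ near zero gives $|U(0)|\asymp\ell^{\beta+1}$. By (19), the center moves by this order.

For the vector, express $\mathsf v_*$ in the $w$ coordinates and take $\psi(w)=w_2\,\mathsf v_*^\top w$ near zero. Then $U(0)=0$, so $\Phi$ fixes $c_*$. The first component of $\partial U(0)\mathsf v_*$ equals

$$c_0\ell^\beta\varpi(0)^{-1}(|\mathsf v_*|^2+\mathsf v_{*,2}^2).$$

By (19), the vector moves by order $\ell^\beta$. Lemma 10 gives both bounds. □

## G The harmonic effect

*Proof of Theorem 7.* **Step 1: elliptic estimates.** Put $\mathsf A=\sqrt{\det g}\,g^{-1}$, so that harmonicity means $\operatorname{div}(\mathsf A\nabla u)=0$. For $d\ge3$, this operator has a symmetric Green function with $0<\Gamma(y,z)\le C|y-z|^{2-d}$, where $C$ depends only on dimension and ellipticity (Littman et al., 1963). Apply the interior Schauder estimates (Gilbarg & Trudinger, 2001, Chapters 6 and 8) in each variable, on balls of radius proportional to $|y-z|$. On bounded sets this gives

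$$|\partial_y^i\partial_z^j\Gamma(y,z)|\le C|y-z|^{2-d-i-j},\qquad i+j\le3.\tag{20}$$

For a vector field $F$ supported in a fixed ball, let $\mathcal GF=\int\Gamma(\cdot,z)\operatorname{div}F(z)\,dz$. It solves $-\operatorname{div}(\mathsf A\nabla\mathcal GF)=\operatorname{div}F$ and vanishes at infinity. Integration by parts, (20) and the maximum principle give $\|\mathcal GF\|_0\le C\|F\|_0$. The Schauder estimate then gives

$$\|\mathcal GF\|_{C^{1,1/2}}\le C\|F\|_{C^{0,1/2}}.\tag{21}$$

Componentwise, $u=u_g=\mathrm{id}+\mathcal G(\mathsf A-\mathsf A_\infty)$, where $\mathsf A_\infty$ is the constant value at infinity. Uniqueness follows from the maximum principle, and the Schauder estimates bound $\|\nabla u\|_2$. If $g$ is nearly constant, (21) gives $\|\partial u-I\|_0<1$, so $u$ is a diffeomorphism.

**Step 2: linearization.** Use $h=n^{-1/(2s+p)}$ and $b=N^{-1/(2\beta+d)}$. Let $\hat u=u_{\hat g}$ and $\mathsf k=\hat{\mathsf A}-\mathsf A$. On (14), $\hat{\mathsf A}$ is bounded in $C^2$, so $\|\nabla\hat u\|_1\le C$. The difference $v=\hat u-u$ satisfies

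$$v=\mathcal G(\mathsf k\nabla\hat u)=\mathcal G(\mathsf k\nabla u)+\mathcal G(\mathsf k\nabla v).\tag{22}$$

By (21) and interpolation, $\|v\|_{C^{1,1/2}}\le C(\Delta_0\Delta_1)^{1/2}$. The same estimate compares $u$ with $u_{g_*}$, whose derivative tends to $I$ at infinity. For small $\delta$ and large $N$, both $\partial u$ and $\partial\hat u$ therefore have uniformly bounded inverses. By Hadamard's global inverse theorem, $u$ and $\hat u$ are diffeomorphisms with uniformly Lipschitz inverses.

Define $\mathsf S\varphi=(\partial_\eta\mathsf A\,\varphi)\nabla u$, so that $\|\mathsf S\|_2\le C$. A second use of (21) in (22), with a Taylor expansion of $\mathsf A$ in $\eta$, gives

$$\|v-\mathcal G\{\mathsf S(\hat\eta-\eta)\}\|_1\le C\Delta_0\Delta_1=O(b^{2\beta-1}\log N)=o(b^{\beta+1}).\tag{23}$$

**Step 3: the linear term.** Fix $y$ in a bounded set and $i\in\{0,1\}$. Split $\mathsf S\varphi$ using the cutoff $\chi_b(\cdot-y)$. By (20), the inner part contributes at most

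$$Cb^{1-i}(\|\varphi\|_0+b\|\varphi\|_1)$$

to $\partial^i\mathcal G(\mathsf S\varphi)(y)$, with norms taken within $2b$ of $y$. The outer part contributes $\int F_i\varphi$, where $F_i$ vanishes within $b$ of $y$ and

$$|\partial^jF_i(z)|\le C|z-y|^{1-i-d-j},\qquad j\le2-i.$$

For $\varphi=B$, integrate the outer part by parts $2-i$ times and use (13). Both parts are $O(b^{\beta+1-i})$.

For $\varphi=WK_b(\cdot-Z)$, their sum is at most $C(b+|Z-y|)^{1-i-d}$. Since $d\ge3$, its second moment is $O(b^{2-2i-d})$. With (23), this proves that, on the event (14),

$$\partial^iv(y)=O(b^{\beta+1-i})\quad\text{in }L^2,\qquad i=0,1.\tag{24}$$

**Step 4: the estimators.** Substitute $\hat u$ and $\hat P_a$ into (8). Return zero if $\hat u$ is not a diffeomorphism, and project the final estimates onto a fixed ball containing all target values. The exceptional events are negligible as in Appendix C. Outside them,

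$$|\hat c_a-c_a|\le C|\hat P_a\hat u-\hat u(c_a)|\le C\{|(\hat P_a-P_a)\hat u|+P_a|v|+|v(c_a)|\}.$$

By (12), (24) and Minkowski's inequality, this is $O(e_n+b^{\beta+1})$ in $L^2$. The same bound holds for $\hat\vartheta-\vartheta$. Also,

$$|\partial\hat u(\hat c_0)-\partial u(c_0)|\le C|\hat c_0-c_0|+|\partial v(c_0)|,$$

so $\hat\tau^H-\tau^H$ is $O(e_n+b^\beta)$ in $L^2$. These are the claimed upper bounds. Theorem 6 matches their geometry terms. Step 3 of Appendix D, with $f$ a component of $u$, matches their regression terms.

**Step 5: the orthogonal contrast.** Integration by parts gives

$$(P_1-P_0)\mathcal GF=-\int F(z)\cdot\Big\{\int\nabla_z\Gamma(y,z)(\pi_1-\pi_0)(y)\,dy\Big\}dz.$$

The inner integral is bounded by (20). Hence $(P_1-P_0)\mathcal G(\mathsf S\varphi)=\int\Theta\varphi$ with $\Theta$ bounded. Apply (22) with $\eta+\varphi$ in place of $\hat\eta$. The left side of (9) is at most

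$$C\{\|\varphi\|_{L^2}^2+\|\mathsf k\|_{L^2}\|\nabla v\|_{L^2}\}.$$

Testing the equation for $v$ against $v$ gives $\|\nabla v\|_{L^2}\le C\|\mathsf k\|_{L^2}\le C\|\varphi\|_{L^2}$. This proves (9). □
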